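\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}

\title{Nearly Parametric Rates for Deep Neural Network Classifiers\\ with a ReLU Teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the difference of the two class densities is a ReLU teacher network, Hu, Shang and Cheng showed that a student network attains excess risk $\tilde O_d(n^{-2/3})$. We construct a student in the same family whose excess risk, under the same assumptions, is $\tilde O_d(n^{-2/3}\wedge(\gamma n)^{-1})$. Here $\gamma>0$ is the smallest nonzero absolute value of the teacher at a vertex of its linear pieces. The student does not know $\gamma$, and the rate is minimax optimal for every $\gamma\le 1/16$ up to logarithms. In particular, the rate is $n^{-1}$ up to logarithms for every fixed teacher and for random teachers, without separability or any noise condition. We also prove that the empirical 0-1 loss minimizer stays at $n^{-2/3}$ even for fixed teachers. A second student attains the rate $n^{-1}$ for high dimensional Gaussian teachers, with polynomial dependence on the dimension.
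\end{abstract}

\section{Introduction}

In the teacher-student setting, one neural network generates the data and another is trained on them. The target then has bounded complexity without being smooth. Hu, Shang and Cheng \cite{HSC} studied binary classification in this setting, taking the difference $p-q$ of the class densities to be a ReLU network of bounded depth and polylogarithmic width. Under a noise condition, their main theorem bounds the excess risk of the empirical 0-1 loss minimizer by $\tilde O_d(n^{-2/3})$. They state the faster rate $n^{-1}$ only for separable data.

The exponent $2/3$ is correct in the worst case. However, the 0-1 loss sees only the sign of a network, while the model also describes the values of $p-q$ away from the decision boundary. We show that these values locate the boundary much more accurately.

The relevant quantity is the \emph{vertex gap} $\gamma$, the smallest nonzero absolute value that the teacher takes at a vertex of one of its linear pieces. As $t$ runs through $(0,\gamma)$, the corners of the region $\{p-q\ge t\}$ move at constant velocities. The Bayes region is therefore an extrapolation of the regions at higher levels. We prove that this extrapolation is stable, however thin the pieces and however large the weights. Our student exploits this by choosing a network of nearly largest gap among those that fit the data. The results are as follows.
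\begin{itemize}
\item The student has excess risk $\tilde O_d(n^{-2/3}\wedge(\gamma n)^{-1})$ (Theorem \ref{thm:main}), and a lower bound matches this rate (Theorem \ref{thm:lb}). Every network has $\gamma>0$, and random teachers of the size considered in \cite{HSC} have polylogarithmic $1/\gamma$. In both cases the exponent improves from $2/3$ to $1$.
\item The training rule has to change. For every fixed teacher satisfying mild nondegeneracy conditions, every empirical 0-1 loss minimizer has excess risk at least $n^{-2/3}$ up to logarithms (Theorem \ref{thm:erm}).
\item A local version of the argument avoids exponential dependence on $d$ (Theorem \ref{thm:high}). For Gaussian teachers of bounded depth whose dimension $d$ and width $N$ exceed a multiple of $\log n$, it gives the rate $\mathrm{poly}(d,N,\log n)/n$.
\end{itemize}

\paragraph{Existing Works}
The best bounds that we know under the assumptions of \cite{HSC} come from VC theory. The VC dimension bound $V$ of \cite{BHLM} and the risk bound of \cite{MN} give the rate $(V\log n/n)^{2/3}$ for fixed noise constants. Hanneke, Wang and Xu \cite{HWX} recently removed the logarithm with a new learner. These bounds have exponent $2/3$ for every teacher. Corollary \ref{cor:guard} shows that our faster rate and their guarantee can be attained together. For network classifiers under smoothness assumptions, see \cite{KOK,ZSZ}. Tepakbong, Zhou and Zhou \cite{TZZ}, who also treat a teacher-student model, obtain rates faster than $n^{-1}$ under a hard margin. Under Tsybakov noise, their exponent depends on an assumption about the loss landscape. We make neither assumption.

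In regular parametric models it is classical that plug-in rules attain $n^{-1}$ \cite{Efron}, whereas 0-1 loss minimization has cube-root behavior \cite{KP}. Overparameterized ReLU networks are neither identifiable nor regular, and the general comparison between $L_2$ error and excess risk \cite{AT} yields only $n^{-2/3}$ for them. Our main technical contributions are two stronger comparison inequalities, Lemmas \ref{lem:key} and \ref{lem:local}. The first combines Brion's formula \cite{Brion} with an inequality of K\'os \cite{Kos}. Pointwise recovery of exponential sums with unknown frequencies was studied in \cite{GN}. Selecting the simplest member of a confidence set is an old idea \cite{Donoho}, and a similar difference between pointwise and minimax rates occurs for finite mixtures \cite{HK}. Vertex values already appear in the appendix of \cite{HSC}, where they serve to verify the noise condition.

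\paragraph{Notations}
Throughout, $\cX=[0,1]^d$, $\QQ$ is Lebesgue measure on $\cX$, and $n\ge3$. Function norms refer to $\QQ$. We write $a\lesssim b$ when $a$ is at most an \emph{absolute} constant times $b$. The symbol $\tilde O_d$ hides constants and powers of $\log n$ that may depend on $d$. Minimum and maximum are denoted by $\wedge$ and $\vee$, and indicators by $\II$.

\section{Preliminary}
\subsection{Neural Network Setup}

Let $\sigma(z)=z\vee0$. A network with $L\ge1$ hidden layers computes
\[
a^{(0)}=x,\qquad z^{(l)}=W^{(l)}a^{(l-1)}+b^{(l)},\qquad a^{(l)}=\sigma(z^{(l)}),\qquad f=W^{(L+1)}a^{(L)}+b^{(L+1)}.
\]
A network is always understood to come with its parameters. The student family $\cF_n$ is any family of networks with at most $L$ hidden layers and width at most $N$. Both may depend on $n$. Constraints on sparsity or on the size of the weights, as in \cite{HSC}, are allowed but not needed. Let $S\lesssim N(d+NL)$ be the number of parameters of the fully connected architecture, and put
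\[
V=SL\log S,\qquad K=3^d(2N+1)^{dL}.
\]
By \cite{BHLM}, the VC dimension and the pseudo-dimension of $\cF_n$ are $\lesssim V$.

The \emph{pattern} of $x\in\cX$ lists the signs, in $\{-,0,+\}$, of all $x_i$, all $1-x_i$ and all $z^{(l)}_j(x)$. A \emph{cell} is a nonempty set consisting of all points with a given pattern. The closures of the $d$-dimensional cells are the \emph{pieces} of $f$. They are polytopes on which $f$ is affine (Lemma \ref{lem:cells}), and they partition $\cX$ up to a null set. The \emph{vertex gap} of $f$ is
\[
\gamma(f)=1\wedge\min\{|f(v)|:\ v\text{ is a vertex of a piece of }f,\ f(v)\neq0\},
\]
with $\min\emptyset=\infty$. Thus $\gamma(f)>0$ for every network, including those with vertices on the decision boundary.

\subsection{Binary Classification}

We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)\in\cX\times\{-1,1\}$. The joint density is $p(x)/2$ at $y=1$ and $q(x)/2$ at $y=-1$, where $\int(p+q)=2$. The balanced model of \cite{HSC} is the case $\int p=\int q=1$. We allow unbalanced labels because a random network almost surely does not integrate to zero.

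A function $f$ defines the classifier $C_f$, equal to $1$ on $\{f\ge0\}$ and to $-1$ elsewhere. With $f^*=p-q$, the Bayes classifier is $C^*=C_{f^*}$, and the excess risk is
\[
\cE(C)=\PP(C(x)\ne y)-\PP(C^*(x)\ne y)=\frac12\int_{\{C\ne C^*\}}|f^*|\,d\QQ .
\]
We write $\cE(f)=\cE(C_f)$ and $R_n(f)=n^{-1}\sum_i\II\{C_f(x_i)\ne y_i\}$.

\section{Teacher-Student Framework for Classification}

\subsection{Training with the Largest Gap}

We use the following assumptions, in which $p$ and $q$ may depend on $n$.
\begin{enumerate}
\item[(A1)] $p,q\le M$ on $\cX$, for some $M\ge1$.
\item[(A2)] $p-q$ is computed by a teacher network $f^*\in\cF_n$.
\item[(A3)] $\QQ\{|f^*|\le t\}\le c_nt$ for all $t>0$.
\end{enumerate}
In \cite{HSC}, (A3) is required for $t\le T_n$, which implies our version with $c_n\vee T_n^{-1}$ in place of $c_n$. We call their scaling the \emph{logarithmic regime}: $d$ and $M$ are fixed, $L=O(1)$, $N=O((\log n)^m)$, and $c_n$ is polylogarithmic whenever (A3) is used. In this regime, random teachers have a large gap. The following lemma is proved in Appendix \ref{app:gap}.

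\begin{lemma}\label{lem:random}
Let $h$ have $L$ hidden layers of width at most $N$. Suppose its parameters are i.i.d., with density at most $\rho$ and first absolute moment at most $\mu$, where $\rho,\mu\ge1$. Let $f^*=h/(1\vee\|h\|_\infty)$, obtained by rescaling the output layer. For $0<\delta<1$, with probability at least $1-\delta$,
\[
\gamma(f^*)\ge\frac{\delta^2}{8\rho\,\mu^{L+1}(d+1)(N+1)^LK}.
\]
\end{lemma}

The student is trained in two steps. Let $\cF_n^M=\{g\in\cF_n:\|g\|_\infty\le M\}$, let $\cN_n\subset\cF_n^M$ be a smallest $\sqrt{M/n}$-net of $\cF_n^M$ in $L_2$, and put $\epsilon_n=8\sqrt{M\log(n|\cN_n|)/n}$.
\begin{enumerate}
\item Let $\tilde f_n$ minimize $\Gamma_n(g)=\|g\|_2^2-\frac4n\sum_iy_ig(x_i)$ over $\cN_n$, and form
\[
\cB_n=\{g\in\cF_n^M:\|g-\tilde f_n\|_2\le\epsilon_n\}.
\]
\item Choose $\hat f_n\in\cB_n$ with $\gamma(\hat f_n)\ge\frac12\sup_{g\in\cB_n}\gamma(g)$.
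\end{enumerate}
Ties in the first step are broken in a fixed order, and the second choice is fixed in advance for each element of $\cN_n$. Hence $\hat f_n$ is measurable. The rule uses only $\cF_n$ and the upper bound $M$. An unknown constant bound can be replaced by $M=\log n$ for large $n$.

\begin{theorem}\label{thm:main}
Under (A1) and (A2),
\begin{equation}\label{eq:fast}
\EE\,\cE(\hat f_n)\lesssim\frac{MK^2V\log^2(Mn)}{\gamma(f^*)\,n}.
\end{equation}
If (A3) also holds, the same student satisfies
\begin{equation}\label{eq:slow}
\EE\,\cE(\hat f_n)\lesssim c_n^{1/3}\Big(\frac{MV\log(Mn)}{n}\Big)^{2/3}.
\end{equation}
In the logarithmic regime, (A1)--(A3) therefore give
\[
\EE\,\cE(\hat f_n)=\tilde O_d\Big(n^{-2/3}\wedge\frac1{\gamma(f^*)\,n}\Big).
\]
\end{theorem}

Bound \eqref{eq:slow} recovers the rate of \cite{HSC}, and \eqref{eq:fast} is the improvement. The next statement follows by substitution in \eqref{eq:fast}.

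\begin{corollary}\label{cor:fast}
Assume (A1) and (A2) only.
\begin{enumerate}
\item[(a)] If $p$, $q$, $M$, $L$ and $N$ are fixed, then $\EE\,\cE(\hat f_n)=O(\log^2n/n)$ for every fixed teacher network.
\item[(b)] In the logarithmic regime, let the teacher be drawn as in Lemma \ref{lem:random}, with $\rho$ and $\mu$ fixed. With probability at least $1-\delta$ over this draw,
\[
\EE\,\cE(\hat f_n)=O\big(\delta^{-2}(\log n)^{m(3dL+L+2)+3}/n\big).
\]
\end{enumerate}
\end{corollary}

The joint dependence on $n$ and $\gamma$ in Theorem \ref{thm:main} is optimal.

\begin{theorem}\label{thm:lb}
Let $d\ge1$, $n\ge512$ and $0<\gamma\le1/16$. There are two balanced pairs $(p,q)$, satisfying (A1) and (A3) with $M=5/4$ and $c_n=4$, whose teachers have one hidden layer of seven neurons, parameters in $[-1,1]$ and gap at least $\gamma$. Every estimator $\hat C$ satisfies, for at least one of these pairs,
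\[
\EE\,\cE(\hat C)\ge\frac1{600}\Big(n^{-2/3}\wedge\frac1{\gamma n}\Big).
\]
\end{theorem}

Thus, up to logarithms, the rate $n^{-2/3}$ is forced only when gaps as small as $n^{-1/3}$ are allowed. The hard pairs here satisfy the teacher assumption exactly, whereas the lower bound construction in \cite{HSC} has a discontinuous $p-q$. The next theorem shows that the estimator of \cite{HSC} does not benefit from a large gap.

\begin{theorem}\label{thm:erm}
Fix a pair $(p,q)$ satisfying (A1) with $\inf_\cX(p+q)>0$. Suppose $f^*=p-q$ is a network that takes both signs and has $\QQ\{f^*=0\}=0$. Suppose also that $f^*-n^{-1/3}\in\cF_n$ and $V\log n=o(n^{1/3})$. There is $c_0>0$ such that, for all large $n$, every measurable minimizer $\bar f_n$ of $R_n$ over $\cF_n$ satisfies
\[
\EE\,\cE(\bar f_n)\ge c_0\,\frac{n^{-2/3}}{(V\log n)^2}.
\]
\end{theorem}

Finally, the student can be combined with any competitor. Let $\hat C$ and $\check C$ be classifiers computed from the sample. Take an independent sample $(x_i',y_i')_{i\le n}$ and set $Z_i=\II\{\hat C(x_i')\ne y_i'\}-\II\{\check C(x_i')\ne y_i'\}$. Define $C^\dagger=\check C$ if $\sum_iZ_i>(2\log n\sum_iZ_i^2)^{1/2}$, and $C^\dagger=\hat C$ otherwise.

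\begin{corollary}\label{cor:guard}
Under (A1)--(A3), with $\hat C=C_{\hat f_n}$ and any $\check C$,
\[
\EE\,\cE(C^\dagger)\lesssim\frac{MK^2V\log^2(Mn)}{\gamma(f^*)\,n}\ \wedge\ \Big\{\EE\,\cE(\check C)+c_n^{1/3}\Big(\frac{M\log n}{n}\Big)^{2/3}\Big\}.
\]
\end{corollary}

\begin{remark}[Worst Case]
Suppose $V\ge\log n$ and the constants $M,c_n$ are fixed. The last term is then $O((V/n)^{2/3})$. Taking $\check C$ to be the learner of \cite{HWX} therefore preserves its worst-case rate and adds the guarantee \eqref{eq:fast}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

We first show that $\cB_n$ is a confidence set. This step is standard.

\begin{lemma}\label{lem:pilot}
Under (A1) and (A2), $\PP(f^*\in\cB_n)\ge1-1/n$ and $\epsilon_n^2\lesssim MV\log(Mn)/n$.
\end{lemma}

\begin{proof}
By \cite{Haussler}, a $[0,1]$-valued class of pseudo-dimension $v$ has $L_1$ packing number at most $e(v+1)(2e/\eta)^v$ at scale $\eta$. On $\cF_n^M$ we have $\|g-g'\|_2^2\le2M\|g-g'\|_1$. Rescaling and taking $\eta=1/(4Mn)$ gives $\log|\cN_n|\lesssim V\log(Mn)$, which proves the second claim.

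Put $s=\log(n|\cN_n|)\ge1$ and $\alpha=\sqrt{Ms/n}$. Since $f^*\in\cF_n^M$, there is $g_0\in\cN_n$ with $\|g_0-f^*\|_2\le\alpha$. For $g\in\cN_n$, the variable $Y_g=2y(g-g_0)(x)$ satisfies
\[
|Y_g|\le4M,\qquad \EE Y_g^2\le4M\|g-g_0\|_2^2,\qquad \EE Y_g=\int(g-g_0)f^*\,d\QQ .
\]
Let $\Delta_g$ be its sample mean minus its expectation. Then
\[
\Gamma_n(g)-\Gamma_n(g_0)=\|g-f^*\|_2^2-\|g_0-f^*\|_2^2-2\Delta_g .
\]
By Bernstein's inequality and a union bound, with probability at least $1-1/n$ we have $\Delta_g\le\sqrt8\,\alpha\|g-g_0\|_2+\frac43\alpha^2$ for all $g\in\cN_n$. On this event, $u=\|\tilde f_n-f^*\|_2$ obeys
\[
u^2\le\alpha^2+2\sqrt8\,\alpha(u+\alpha)+\tfrac83\alpha^2\le6\alpha u+10\alpha^2 .
\]
Hence $u\le8\alpha=\epsilon_n$.
\end{proof}

Next we describe the cells.

\begin{lemma}\label{lem:cells}
A network $f$ with at most $L$ hidden layers and width at most $N$ has at most $K$ cells. The closure of a cell is a polytope on which $f$ is affine, and the relative interior of each face of this polytope is a cell.
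\end{lemma}

\begin{proof}
Fix the pattern $s$ of a cell. Replace $\sigma$ by the identity at neurons of sign $+$, and by zero at the others. The quantities listed in a pattern then become affine functions $\ell_j$ on $\RR^d$. Let $s'$ be obtained from $s$ by changing some signs to $0$. By induction over the layers, $x$ has pattern $s'$ if and only if $\operatorname{sign}\ell_j(x)=s'_j$ for all $j$, and the modified network agrees with $f$ at such points. The nonempty sets of this form are exactly the relative interiors of the faces of the polytope $\{x:\operatorname{sign}\ell_j(x)\in\{0,s_j\}\text{ for all }j\}$. This proves the second assertion.

Let $A(N,d)$ be the largest number of sign vectors of $N$ affine functions on $\RR^d$. Adding one function at a time gives $A(N,d)\le A(N-1,d)+2A(N-1,d-1)$, so
\[
A(N,d)\le\sum_{j\le d}2^j\binom Nj\le(2N+1)^d .
\]
The signs of the $x_i$ and $1-x_i$ take $3^d$ values. Given the signs in earlier layers, the pre-activations of the next layer agree with fixed affine functions. Each layer thus multiplies the number of patterns by at most $(2N+1)^d$.
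\end{proof}

We use two published results. An \emph{exponential sum of order $k$} is a function $t\mapsto\sum_{j=1}^k\beta_je^{\mathrm i\lambda_jt}$ with $\beta_j\in\mathbb C$ and $\lambda_j\in\RR$.

\begin{lemma}[Brion's formula \cite{Brion}; see \cite{Barvinok}]\label{lem:brion}
To each full-dimensional pointed polyhedral cone $\mathcal K\subset\RR^d$ one can assign a function $\beta_{\mathcal K}(\xi)$, defined outside finitely many hyperplanes, with the following property. For every full-dimensional convex polytope $P$,
\[
\int_Pe^{\mathrm i\xi\cdot x}\,dx=\sum_{v\text{ vertex of }P}\beta_{\mathcal K_v}(\xi)\,e^{\mathrm i\xi\cdot v}
\]
whenever the right side is defined. Here $\mathcal K_v$ is the cone generated by $P-v$.
\end{lemma}

\begin{lemma}[K\'os \cite{Kos}; see also Section 1 of \cite{Erdelyi}]\label{lem:kos}
For every exponential sum $F$ of order $k$ and every $T>0$,
\[
|F(0)|^2\le\frac{4k^2}{T}\int_0^T|F(t)|^2\,dt .
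\]
\end{lemma}

The constant in Lemma \ref{lem:kos} does not depend on the frequencies. This is why the shapes of the pieces and the sizes of the weights do not enter our bounds.

\begin{lemma}\label{lem:expsum}
Let $f$ be as in Lemma \ref{lem:cells}, with $\gamma(f)\ge\gamma$. For almost every $\xi\in\RR^d$, the function
\[
t\mapsto\int_{\{x\in\cX:\,f(x)\ge t\}}e^{\mathrm i\xi\cdot x}\,dx
\]
agrees on $(0,\gamma)$ with an exponential sum of order $K$.
\end{lemma}

\begin{proof}
Fix a piece $P$, and let $P_t=P\cap\{f\ge t\}$ for $0<t<\gamma$. Each vertex of $P$ is either \emph{low}, with $f\le0$, or \emph{high}, with $f\ge\gamma$. If all are low, then $P_t$ is empty. Otherwise $P_t$ is a full-dimensional polytope with two kinds of vertices.

The first kind are the high vertices of $P$. Their positions and cones are the same as in $P$. The second kind lie on the edges $e=[v_-,v_+]$ that join a low vertex to a high one, at the points
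\[
v_e(t)=v_-+(t-f(v_-))\,u_e,\qquad u_e=\frac{v_+-v_-}{f(v_+)-f(v_-)} .
\]
The point $v_e(t)$ lies in the relative interior of $e$. The constraints that are tight there are $f\ge t$ and those of the facets of $P$ containing $e$. Their linear parts do not depend on $t$, so neither does the cone of $P_t$ at $v_e(t)$.

Only finitely many cones occur. For almost every $\xi$, Lemma \ref{lem:brion} therefore expresses $\int_{P_t}e^{\mathrm i\xi\cdot x}dx$, for all $t\in(0,\gamma)$, as an exponential sum with frequencies $0$ and $\xi\cdot u_e$. Now sum over the pieces. The vector $u_e$ depends only on the edge $e$. By Lemma \ref{lem:cells}, distinct edges and vertices give distinct cells, so there are at most $K-1$ edges.
\end{proof}

For two networks $f,g$ and $r>0$, define $\phi_r(z)=(\sigma(z)/r)\wedge1$ and
\[
U_t(x)=\phi_r(f(x)-t)-\phi_r(g(x)-t),\qquad x\in\cX,\ t\in\RR .
\]
Since $\phi_r$ increases from $0$ to $1$ with slope at most $1/r$, we have $|U_t|\le|f-g|/r$ and $\int_\RR|U_t|\,dt=|f-g|$. Consequently,
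\begin{equation}\label{eq:ramp}
U_0=1\ \text{ on }\{f\ge r,\ g\le0\},\qquad\int_\RR U_t(x)^2\,dt\le\frac{(f(x)-g(x))^2}{r}.
\end{equation}
So the $L_2$ distance controls $U_t$ on average over the level $t$. The next lemma transfers this control to the level $t=0$.

\begin{lemma}\label{lem:key}
Let $f$ and $g$ have at most $L$ hidden layers, width at most $N$ and gap at least $\gamma$. For every $r>0$,
\[
\QQ\{|f|\ge r,\ fg\le0\}\le\frac{64K^2}{\gamma r}\,\|f-g\|_2^2 .
\]
\end{lemma}

\begin{proof}
Suppose first that $r\le\gamma/2$. Extend $U_t$ by zero outside $\cX$, and let $\widehat U_t$ be its Fourier transform. On $\cX$,
\[
U_t=\frac1r\int_0^r\big(\II\{f\ge t+s\}-\II\{g\ge t+s\}\big)\,ds .
\]
If $0\le t\le\gamma/2$ and $0<s<r$, then $t+s\in(0,\gamma)$. Averaging over $s$ creates no new frequencies. By Lemma \ref{lem:expsum}, for almost every $\xi$ the function $t\mapsto\widehat U_t(\xi)$ is thus an exponential sum of order $2K$ on $[0,\gamma/2]$. Lemma \ref{lem:kos} gives
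\[
|\widehat U_0(\xi)|^2\le\frac{32K^2}{\gamma}\int_0^{\gamma/2}|\widehat U_t(\xi)|^2\,dt .
\]
Integrating over $\xi$, and using Plancherel's theorem and \eqref{eq:ramp}, we get
\[
\QQ\{f\ge r,\ g\le0\}\le\|U_0\|_2^2\le\frac{32K^2}{\gamma}\int_0^{\gamma/2}\|U_t\|_2^2\,dt\le\frac{32K^2}{\gamma r}\|f-g\|_2^2 .
\]
For $r>\gamma/2$ the same bound follows from Chebyshev's inequality, because $r^{-2}\le2/(\gamma r)$. Finally, apply the bound also to $-f$ and $-g$, which have the same gaps, and add.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose a function $g$ satisfies $\QQ\{|f^*|\ge r,\ f^*g\le0\}\le A/r+B$ for all $r>0$. Since $\{C_g\ne C^*\}\subset\{f^*g\le0\}$, splitting the integral at $r=1/n$ gives
\begin{equation}\label{eq:layer}
2\cE(g)\le\int_0^M\QQ\{|f^*|\ge r,\ f^*g\le0\}\,dr\le\frac1n+A\log(Mn)+MB .
\end{equation}
On the event $f^*\in\cB_n$, we have $\|\hat f_n-f^*\|_2\le2\epsilon_n$ and $\gamma(\hat f_n)\ge\gamma(f^*)/2$. By Lemma \ref{lem:key}, \eqref{eq:layer} applies to $\hat f_n$ with $A=512K^2\epsilon_n^2/\gamma(f^*)$ and $B=0$. By Lemma \ref{lem:pilot}, the complementary event contributes at most $1/n$ to the expectation, and \eqref{eq:fast} follows.

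For \eqref{eq:slow} we use the usual argument \cite{MT,AT}. For a classifier $C$, put $D=\{C\ne C^*\}$. Under (A3), $2\cE(C)\ge\int_0^\infty\sigma(\QQ(D)-c_nt)\,dt=\QQ(D)^2/(2c_n)$. That is,
\begin{equation}\label{eq:MT}
\QQ\{C\ne C^*\}\le2\sqrt{c_n\cE(C)} .
\end{equation}
For $C=C_g$ we also have $2\cE(g)\le\int_D|f^*-g|\le\|f^*-g\|_2\,\QQ(D)^{1/2}$. Together these give $\cE(g)\le c_n^{1/3}\|f^*-g\|_2^{4/3}$. Now apply Lemma \ref{lem:pilot}. The additional $1/n$ is absorbed because (A3) at $t=M$ gives $c_nM\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:guard}]
Condition on the first sample. Write $e_1=\cE(\hat C)$, $e_2=\cE(\check C)$, $\mu=\EE Z_i=e_1-e_2$ and $v=\EE Z_i^2$. If $\mu>0$, switching to $\check C$ lowers the risk. If $\mu\le0$, then given which $Z_i$ are nonzero, these are independent signs with nonpositive mean. By Hoeffding's inequality, a switch then has probability at most $1/n$. In both cases $\EE\,\cE(C^\dagger)\le e_1+1/n$. With \eqref{eq:fast}, this gives the first bound.

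It also gives the second bound, unless $e_1\ge2e_2$ and $e_1\ge A_0c_n^{1/3}(M\log n/n)^{2/3}$, where $A_0$ is a large absolute constant. In that case $\mu\ge e_1/2$, and \eqref{eq:MT} gives $v\le4M\sqrt{c_ne_1}$. Since $\mu\le v$,
\[
nv\ge n\mu^2/v\ge A_0^{3/2}(\log n)/16 .
\]
For large $A_0$, Bernstein's inequality gives $\sum_iZ_i\ge n\mu/2$ and $\sum_iZ_i^2\le2nv$ with probability at least $1-2/n$. These two inequalities force a switch. Hence $\EE\,\cE(C^\dagger)\le e_2+2/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}

We perturb a linear teacher inside a slab and apply Le Cam's two-point method.

\begin{proof}
Let $\psi$ be the even continuous function that equals $1$ on $[0,1]$, equals $-1$ at $2$, vanishes on $[4,\infty)$, and is linear on $[1,2]$ and on $[2,4]$. Then $\int\psi=0$, $|\psi|\le1$ and $|\psi'|\le2$. Put
\[
w=2\gamma\vee n^{-1/3}\le\tfrac18,\qquad a=\tfrac14(nw)^{-1/2}\le\tfrac w4 .
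\]
With $t=x_1-1/2$, define
\[
f_\pm(x)=t\pm a\psi(t/w),\qquad p_\pm=1+f_\pm/2,\qquad q_\pm=1-f_\pm/2 .
\]
The functions $f_\pm$ integrate to zero, and they increase from $-1/2$ to $1/2$ with slope at least $1/2$. Hence both pairs are balanced and satisfy (A1) and (A3) with $M=5/4$ and $c_n=4$.

Each $f_\pm$ is an affine combination of $\sigma(x_1)$ and the six neurons $\sigma(x_1-1/2-jw)$, $j=\pm1,\pm2,\pm4$. The jumps of $\psi'$ have size at most $5/2$, so all parameters lie in $[-1,1]$. Every vertex of a piece has $|t|\ge w$, so the gap is at least $w-a\ge\gamma$.

Under both laws $x$ is uniform, and $\eta_\pm(x)=\PP(y=1\mid x)=1/2+f_\pm(x)/4\in[3/8,5/8]$. The Kullback--Leibler divergence between the laws of the two samples is at most
\[
n\int\frac{(\eta_+-\eta_-)^2}{\eta_-(1-\eta_-)}\,d\QQ\le n\cdot\frac{64}{15}\cdot\frac{a^2}4\cdot8w=\frac8{15}.
\]
By Pinsker's inequality, their total variation distance is less than $0.52$. On the slab $|t|\le a/2$ we have $f_+\ge a/2$ and $f_-\le-a/2$. The two excess risks of any classifier therefore sum to at least $a^2/4$. It follows that the larger of the two expected excess risks is at least
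\[
\frac12\cdot0.48\cdot\frac{a^2}4=\frac{3}{800\,nw}\ge\frac1{600}\Big(n^{-2/3}\wedge\frac1{\gamma n}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:erm}}

A small shift of the teacher often has smaller empirical risk than the teacher itself. We show that only a classifier far from $C^*$ can match this gain.

\begin{proof}
The positive constants $\kappa_1,\kappa_2,\dots$ depend only on $p$, $q$ and $M$. On each piece, $f^*$ has nonzero gradient or is a nonzero constant. So (A3) holds with $c_n=\kappa_1$.

Let $t=n^{-1/3}$ and $A=\{0\le f^*<t\}$. Choose a ball $B$ and a translate $B+v$ in $\cX$ such that $f^*<0$ on $B$ and $f^*\ge\kappa_2$ on $B+v$. Since $f^*$ is Lipschitz, for $t\le\kappa_2$ and $x\in B$ the set $\{s\in[0,1]:x+sv\in A\}$ has measure at least $\kappa_3t$. Integrating over $x\in B$ gives $\kappa_4t\le\QQ(A)\le\kappa_1t$.

The variable
\[
n\{R_n(f^*)-R_n(f^*-t)\}=-\sum_iy_i\II\{x_i\in A\}
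\]
has mean at least $-\kappa_1n^{1/3}$. As $\inf(p+q)>0$, its variance is at least $\kappa_5n^{2/3}$ for large $n$. The summands are bounded, so the Lindeberg central limit theorem applies. Hence, for large $n$, with probability at least $\kappa_6$,
\begin{equation}\label{eq:gain}
R_n(f^*)-R_n(\bar f_n)\ge R_n(f^*)-R_n(f^*-t)\ge n^{-2/3}.
\end{equation}

Let $P$ and $P_n$ be the true and empirical laws, and put $\lambda=V\log n/n$. The sets
\[
G_g^\pm=\{(x,y):C_g(x)\ne C^*(x),\ y=\pm C^*(x)\},\qquad g\in\cF_n,
\]
form two classes of VC dimension $\lesssim V$. By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, with probability at least $1-1/n$ all these sets satisfy $|P_n(G)-P(G)|\lesssim\sqrt{\lambda P(G)}+\lambda$. Moreover, $R_n(g)-R_n(f^*)=P_n(G_g^+)-P_n(G_g^-)$ and $P(G_g^+)-P(G_g^-)=\cE(g)\ge0$. Therefore, for all $g\in\cF_n$,
\[
R_n(f^*)-R_n(g)\lesssim\sqrt{\lambda M\,\QQ\{C_g\ne C^*\}}+\lambda .
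\]
Since $\lambda=o(n^{-2/3})$, this and \eqref{eq:gain} give $\QQ\{C_{\bar f_n}\ne C^*\}\ge\kappa_7n^{-1/3}/(V\log n)$ with probability at least $\kappa_6/2$ for large $n$. The theorem follows from \eqref{eq:MT}.
\end{proof}

\section{Training in High Dimension}

The factor $K^2$ in \eqref{eq:fast} is exponential in $d$, as is the logarithmic factor in \cite{HSC}. In this section we replace the gap by a local quantity and avoid counting pieces.

For $z\in\RR^d$, let $B(z,\tau)=\{x\in\cX:\|x-z\|_\infty\le\tau\}$. For $0<\tau\le1/2$, call $x\in\cX$ \emph{$\tau$-regular} for $f$ if either $|f(x)|\ge\tau$, or there is $u\in\RR^d$ such that
\begin{enumerate}
\item[(R1)] $\|u\|_\infty\le1/\tau$, and $u_i=0$ whenever $x_i\notin[\tau,1-\tau]$;
\item[(R2)] $f(x'+tu)=f(x')+t$ whenever $t\in\RR$ and both $x'$ and $x'+tu$ lie in $B(x,\tau)$.
\end{enumerate}
In words, some direction runs along all the nearby creases of $f$ and crosses its level sets. A $\tau$-regular point is regular for every smaller $\tau$. The set of $\tau$-regular points is semialgebraic, hence measurable. With $\sup\emptyset=0$, define
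\[
\tau_n(f)=\sup\big\{\tau\in(0,1/2]:\ \QQ\{x:x\text{ is not $\tau$-regular for }f\}\le1/n\big\}.
\]
Let $\hat f_{\tau,n}\in\cB_n$ be the student obtained by using $\tau_n$ in place of $\gamma$ in the second training step.

\begin{theorem}\label{thm:high}
Under (A1) and (A2),
\[
\EE\,\cE(\hat f_{\tau,n})\lesssim\frac{MdV\log^2(Mn)}{\tau_n(f^*)^2\,n}.
\]
If (A3) also holds, then $\hat f_{\tau,n}$ satisfies \eqref{eq:slow} as well.
\end{theorem}

High dimension helps to produce regular points. Few creases pass near a typical point, so many directions run along all of them. The following lemma, proved in Appendix \ref{app:gauss}, makes this precise.

\begin{lemma}\label{lem:gauss}
Let $h$ have $L$ hidden layers of width $N$, with i.i.d.\ centered Gaussian parameters of variance $1/N$, and let $f^*=h/(1\vee\|h\|_\infty)$. Let $0<\delta<1$, and let $k$ be an integer such that
\[
L\le k\le d/4,\qquad N\ge192k\vee128\log(8Ln/\delta).
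\]
With probability at least $1-\delta$,
\[
1/\tau_n(f^*)\le6\cdot20^L\,dN^{3/2}\,(12n/\delta)^{1/k}.
\]
\end{lemma}

\begin{remark}[Dependence on Dimension]
Suppose $d$ and $N$ exceed a sufficiently large absolute multiple of $L+\log(n/\delta)$. We may then take $k=L\vee\lceil\log(12n/\delta)\rceil$. For a student of the same architecture, with probability at least $1-\delta$ over the teacher,
\[
\EE\,\cE(\hat f_{\tau,n})\lesssim\frac{400^LMd^3N^3V\log^2(Mn)}{n}
\]
for every pair $(p,q)$ satisfying (A1) and (A2) with this teacher. For bounded $M$ and $L$ and polylogarithmic width, this is $d^4/n$ times a power of $\log n$ that does not depend on $d$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:high}}

Near a regular point, the level sets of a network are translates of one another. Lemma \ref{lem:kos} can then be replaced by a four-point identity, which is d'Alembert's parallelogram rule for a difference of two travelling waves.

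\begin{lemma}\label{lem:local}
Let $G$ be the set of points that are $\tau$-regular for both networks $f$ and $g$. For every $r>0$,
\[
\QQ\big(G\cap\{|f|\ge r,\ fg\le0\}\big)\le\frac{242\,d}{\tau^2r}\,\|f-g\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $D=G\cap\{f\ge r,\ g\le0\}$ and $D_0=D\cap\{|f|<\tau,\ |g|<\tau\}$. On $D\setminus D_0$ we have $(f-g)^2\ge r\tau$. Hence $\QQ(D\setminus D_0)\le\|f-g\|_2^2/(r\tau)$.

For $z\in\RR^d$, put $B_z=B(z,\tau/2)$ and $B_z^-=B(z,\tau/2-\tau/(4d))$. We claim that
\begin{equation}\label{eq:box}
\QQ(D_0\cap B_z^-)\le\frac{60\,d}{\tau^2r}\int_{B_z}(f-g)^2\,d\QQ .
\end{equation}
We may assume that there is a point $x^0\in D_0\cap B_z^-$. Then $B_z\subset B(x^0,\tau)$. Let $u$ and $u'$ satisfy (R1) and (R2) at $x^0$ for $f$ and $g$ respectively. Put $T=\tau^2/(8d)$, and take $x\in B_z^-$ and $0\le t\le T$.

The points $x+tu$, $x+tu'$ and $x+tu+tu'$ differ from $x$ by at most $\tau/(4d)$ in each coordinate. They stay in $\cX$, because coordinate $i$ moves only if $x_i^0\in[\tau,1-\tau]$, and it remains within $\tau$ of $x_i^0$. So all three points lie in $B_z$. By (R2),
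\[
f(x+tu)-t=f(x),\qquad f(x+tu+tu')-2t=f(x+tu')-t .
\]
The same holds for $g$ with $u$ and $u'$ exchanged. With $U_t$ as in \eqref{eq:ramp}, it follows that
\[
U_0(x)=U_t(x+tu)+U_t(x+tu')-U_{2t}(x+tu+tu').
\]
Square this identity, integrate over $x\in B_z^-$, and average over $t\in[0,T]$. By \eqref{eq:ramp},
\[
\QQ(D_0\cap B_z^-)\le\frac3T\int_0^T\!\!\int_{B_z}(2U_t^2+U_{2t}^2)\,d\QQ\,dt\le\frac{15}{2Tr}\int_{B_z}(f-g)^2\,d\QQ ,
\]
which is \eqref{eq:box}.

Integrating \eqref{eq:box} over $z\in\RR^d$ and dividing by $\tau^d$ gives
\[
\Big(1-\frac1{2d}\Big)^d\QQ(D_0)\le\frac{60\,d}{\tau^2r}\|f-g\|_2^2 .
\]
The first factor is at least $1/2$, so $\QQ(D)\le121\,d\,\|f-g\|_2^2/(\tau^2r)$. The networks $-f$ and $-g$ have the same regular points as $f$ and $g$. Applying the bound to them completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
For the first bound we may assume $\tau_n(f^*)>0$. Put $\tau=\tau_n(f^*)/4$. On the event $f^*\in\cB_n$, we have $\|\hat f_{\tau,n}-f^*\|_2\le2\epsilon_n$ and $\tau_n(\hat f_{\tau,n})>\tau$. Outside a set of measure $2/n$, every point is then $\tau$-regular for both networks. By Lemma \ref{lem:local}, \eqref{eq:layer} applies with $A=968\,d\epsilon_n^2/\tau^2$ and $B=2/n$. The bound follows from Lemma \ref{lem:pilot}. The proof of \eqref{eq:slow} used only that the student lies in $\cB_n$, so it applies here too.
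\end{proof}

\section{Discussion and Future Directions}

In the logarithmic regime, the vertex gap determines the minimax rate up to logarithms. The rate moves from $n^{-2/3}$ to $n^{-1}$ as the gap grows from $n^{-1/3}$ to a constant, and one student adapts to the whole range. The worst-case exponent over all teachers remains $2/3$, as Theorem \ref{thm:lb} requires. Several questions are left open.
\begin{itemize}
\item We do not claim that the factors $K^2$ and $d/\tau_n^2$, or the powers of $\log n$, are optimal.
\item Like the 0-1 loss minimizer, our students are defined by a global search. We do not know an efficient algorithm with the same guarantees.
\item The teacher is assumed to represent $p-q$ exactly. The effect of approximation error on the optimal rate remains to be determined.
\end{itemize}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:random}}\label{app:gap}

By Lemma \ref{lem:cells}, the pieces of $h$ have at most $K$ vertices. These do not depend on the output layer. Condition on all parameters except the output bias. A union bound gives
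\[
\PP\big(\min_v|h(v)|\le t\big)\le2\rho Kt ,
\]
and the right side equals $\delta/2$ for $t=\delta/(4\rho K)$.

Next, $\EE\|z_j^{(1)}\|_\infty\le\mu(d+1)$. Suppose the expected supremum norms in one layer are at most $A\ge1$. By independence, those in the next layer are at most $\mu(NA+1)\le\mu(N+1)A$. Hence $\EE\|h\|_\infty\le H:=\mu^{L+1}(d+1)(N+1)^L$. By Markov's inequality, $1\vee\|h\|_\infty\le2H/\delta$ with probability at least $1-\delta/2$. When both bounds hold, $\gamma(f^*)\ge\delta^2/(8\rho KH)$. \qed

\subsection{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

We use the following bounds for an $m_1\times m_2$ standard Gaussian matrix \cite[Theorem II.13]{DS}. Its largest singular value is at most $\sqrt{m_1}+\sqrt{m_2}+t$. If $m_1\ge m_2$, its smallest singular value is at least $\sqrt{m_1}-\sqrt{m_2}-t$. Each bound fails with probability at most $e^{-t^2/2}$. Set
\[
\theta=\Big(\frac{\delta}{12n}\Big)^{1/k},\qquad\Lambda=6\cdot5^Ld,\qquad\eta=\frac{\theta}{LN^{3/2}},\qquad\tau=\frac{\theta}{4^L\Lambda N^{3/2}} .
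\]
Then $\Lambda\tau\le\eta$ and $2d\tau\le\theta$. We must show that $\tau_n(f^*)\ge\tau$ with probability at least $1-\delta$.

\paragraph{Global Bounds}
Let $\Omega$ be the event that the matrix $[W^{(l)},b^{(l)}]$ has operator norm at most $4\sqrt d$ for $l=1$ and at most $4$ for $2\le l\le L+1$. Taking $t=\sqrt N$ gives $\PP(\Omega^c)\le(L+1)e^{-N/2}\le\delta/2$. On $\Omega$, every hidden pre-activation is Lipschitz with respect to $\|\cdot\|_\infty$, with constant $4^Ld\le\Lambda$. Also, the Euclidean norm of $(a^{(1)},1)$ is at most $7d$ on $\cX$, and each further layer multiplies this bound by at most $5$. Hence $\|h\|_\infty\le28\cdot5^{L-1}d\le\Lambda$.

\paragraph{Creases near a Typical Point}
Let $x$ be uniform on $\cX$ and independent of $h$. Define
\[
I=\{i:x_i\notin[\tau,1-\tau]\},\qquad Z_l=\{j:|z_j^{(l)}(x)|\le\eta\},\qquad A_l=\{j:z_j^{(l)}(x)>\eta\}.
\]
Given $x$ and the earlier layers, the $z_j^{(l)}(x)$ are i.i.d.\ centered Gaussians of variance at least $1/N$. Each lies in $[-\eta,\eta]$ with conditional probability at most $\eta\sqrt N$. Union bounds over sets of size $k$ give
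\[
\PP(|I|\ge k)\le(2d\tau)^k\le\theta^k,\qquad\PP\Big(\sum_l|Z_l|\ge k\Big)\le(LN\cdot\eta\sqrt N)^k=\theta^k .
\]
By Hoeffding's inequality, every layer has at least $N/3$ positive pre-activations, except with probability $Le^{-N/18}$. Outside these three exceptional events, $|A_l|\ge N/3-k\ge N/4$ for all $l$.

\paragraph{Choice of Direction}
Let $\Pi_l$ be the coordinate projection onto $A_l$. Put $J_0=\mathrm{Id}$ and $J_l=\Pi_lW^{(l)}J_{l-1}$. Let $E_0$ be spanned by the first $3k$ coordinate vectors with index outside $I$, or by all of them if there are fewer. Define
\[
E_l=\big\{u\in E_{l-1}:\ J_{l-1}u\perp a^{(l-1)}(x),\ \ (W^{(l)}J_{l-1}u)_j=0\text{ for all }j\in Z_l\big\}.
\]
Layer $l$ imposes at most $1+|Z_l|$ linear constraints. Since $d\ge4k$, outside the exceptional events we have $\dim E_0=3k$ and $\dim E_L\ge3k-L-k\ge k$.

The space $H_l=J_{l-1}E_{l-1}\cap a^{(l-1)}(x)^\perp$ is determined by $x$ and the layers before $l$. Its dimension is at most $3k\le N/64$. Condition on $x$ and these layers. Because $H_l\perp a^{(l-1)}(x)$, the restriction of $W^{(l)}$ to $H_l$ is a Gaussian matrix independent of $z^{(l)}(x)$, and hence of $A_l$. If $|A_l|\ge N/4$, the singular value bound with $t=\sqrt N/8$ gives
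\[
\|\Pi_lW^{(l)}v\|_2\ge\|v\|_2/4\qquad\text{for all }v\in H_l,
\]
except with conditional probability $e^{-N/128}$. When this holds in every layer, $\|J_Lu\|_2\ge4^{-L}\|u\|_2$ on $E_L$, and so $\dim J_LE_L\ge k$.

The output weights are independent of $J_LE_L$. Their $k$ coordinates along an orthonormal set in this space are all smaller than $\theta/\sqrt N$ in absolute value with probability at most $\theta^k$. Otherwise there is a vector $u_0$ with
\begin{equation}\label{eq:dir}
u_0\in E_L,\qquad W^{(L+1)}J_Lu_0=1,\qquad\|u_0\|_2\le4^L\sqrt N/\theta .
\end{equation}
Altogether, the probability over $(h,x)$ that no such vector exists is at most $3\theta^k+2Le^{-N/128}\le\delta/(2n)$. By Markov's inequality, with probability at least $1-\delta/2$ over $h$, such a vector exists for all $x$ outside a set of measure at most $1/n$.

\paragraph{Regularity}
Suppose that $\Omega$ holds and that $u_0$ satisfies \eqref{eq:dir} at $x$. Since $\Lambda\tau\le\eta$, each neuron of layer $l$ outside $Z_l$ keeps its sign on $B(x,\tau)$. Let $x'$ and $x'+tu_0$ lie in $B(x,\tau)$. We claim that
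\[
a^{(l)}(x'+tu_0)-a^{(l)}(x')=tJ_lu_0,\qquad l=0,\dots,L .
\]
This is clear for $l=0$. If it holds for $l-1$, the pre-activations of layer $l$ change by $tW^{(l)}J_{l-1}u_0$. On $Z_l$ this change is zero, by the definition of $E_l$. On $A_l$ it passes through $\sigma$ unchanged. The remaining neurons output zero at both points. This proves the claim, and hence $h(x'+tu_0)=h(x')+t$.

The vector $u=(1\vee\|h\|_\infty)u_0$ therefore satisfies (R2) for $f^*$. It vanishes on the coordinates in $I$, and $\|u\|_\infty\le\Lambda4^L\sqrt N/\theta\le1/\tau$, so (R1) holds as well. Thus $x$ is $\tau$-regular for $f^*$. We conclude that $\tau_n(f^*)\ge\tau$ with probability at least $1-\delta$. \qed

\end{document}
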